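# Why Pay a Factor of Two? Random Splits and the Distance to a von Neumann Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance from a matrix to the diagonal matrices is controlled by its off-diagonal corners, the blocks that carry one set of coordinates into the complementary set. The analogous estimate holds for every injective von Neumann algebra with constant 4 (Christensen, 1977), and with constant 2 if the algebra or its commutant is abelian (Rosenoer, 1982). To our knowledge, it has remained open whether these constants are optimal. The same corners appear in the *label trick* for graph neural networks, which Wang et al. (2022) reduce to a self-excluded predictor plus an explicit penalty. Starting from their reduction, we decide optimality in all three cases. The best constant for injective algebras is exactly 2, and it is attained by the hyperfinite II₁ factor. For algebras with abelian commutant, 2 cannot be improved. For abelian algebras it can: all infinite-dimensional ones share a single constant, which lies between 29/21 and 5/3. We do not determine this last value exactly.

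## 1 Introduction

A matrix $T$ is diagonal precisely when $M_{out}TM_{in}=0$ for all complementary coordinate masks $M_{in},M_{out}$. More generally, membership in a von Neumann algebra can be tested by the vanishing of such corners. Perturbation arguments need a quantitative version, in which small corners force $T$ to be close to the algebra. The factor lost in this step is called the *distance constant*, or hyperreflexivity constant. Its study goes back to Arveson (1975); see Davidson (1988, Chapter 9).

Exact distance constants are known in few cases. For an infinite-dimensional maximal abelian algebra, the best bounds we know of are $\sqrt{3/2}$ from below (Davidson & Ordower, 1994) and $2$ from above (Rosenoer, 1982). For injective algebras in general, the standard upper bound is $4$ (Christensen, 1977). Both upper bounds come from averaging over a group. Is the loss an artifact of that averaging? Does it help to adapt the average to the operator? And does the answer change when scalar entries become matrices?

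Graph learning suggests an approach. The label trick (Shi et al., 2020; Wang et al., 2021) uses the labels of a random set of nodes to predict the others, so it only evaluates corners of the propagation matrix. Wang et al. (2022) show that, after rescaling, the random objective equals a deterministic one with the diagonal removed, plus a penalty governed by the splitting probability. We give each node its own splitting probability and minimize the analogous penalty. This leads to two main contributions:

- We prove that every abelian von Neumann algebra has distance constant below $5/3$, so Rosenoer's bound is not optimal for this class. We also raise the lower bound in infinite dimensions to $29/21$.
- We construct operators on which every split behaves like a uniform random one, so that adaptation gains nothing. With a matching upper bound, this shows that the optimal constant is exactly $2$ both for injective algebras and for algebras with abelian commutant.

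Together, these results decide which of the three classical bounds are optimal.

## 2 Background

Hilbert spaces are complex and separable. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The diagonal $n\times n$ matrices form the algebra $\mathcal D_n$, and the block-diagonal matrices with $n$ blocks of size $d$ form $\mathcal D_{n,d}$. For a $*$-algebra $\mathcal A$ of matrices, duality gives

$$\operatorname{dist}(T,\mathcal A)=\max\{|\operatorname{tr}(TZ)|:\ \|Z\|_1\le1,\ \operatorname{tr}(AZ)=0\text{ for all }A\in\mathcal A\}.\tag{1}$$

### 2.1 Von Neumann Algebras

Let $\mathcal A'$ denote the commutant of a von Neumann algebra $\mathcal A$. The algebra is a *factor* if $\mathcal A\cap\mathcal A'=\mathbb CI$. By the theorem of Connes (1976), $\mathcal A$ is *injective* if and only if $\mathcal A'$ is generated by an increasing sequence of finite-dimensional unital $*$-subalgebras. We use injectivity only in this form. The class includes the abelian algebras, their commutants, and the hyperfinite II₁ factor.

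### 2.2 The Label Trick

The label trick assigns each training node to an input set with probability $\alpha$, and otherwise to an output set. Input labels are divided by $\alpha$ and propagated by a matrix $T$. For linear models with squared loss, Wang et al. (2022) decompose the normalized expected loss into two terms. The first is the loss of the *self-excluded* matrix $T-C$, where $C=\operatorname{diag}(T)$. The second is a quadratic penalty with coefficient $(1-\alpha)/\alpha$.

Removing a diagonal by averaging is much older (Johnson & Parrott, 1972; Bourgain & Tzafriri, 1987). What we take from Wang et al. is the rescaled split together with its exact second moment, viewed as a penalty to be tuned.

### 2.3 Combining Splits and Distances

The standard definition of the distance constant can be phrased in the same terms.

**Definition 1 (distance constant).** *A split for $\mathcal A$ is a pair of orthogonal projections $M_{in},M_{out}\in\mathcal A'$ with sum $I$. Put*

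$$\beta_{\mathcal A}(T)=\sup_{\text{splits}}\|M_{out}TM_{in}\|.$$

*The distance constant $\kappa(\mathcal A)$ is the least $\kappa$ such that $\operatorname{dist}(T,\mathcal A)\le\kappa\,\beta_{\mathcal A}(T)$ for all bounded $T$.*

Adding an element of $\mathcal A$ to $T$ changes neither side. In particular, $\beta_{\mathcal A}(T)\le\operatorname{dist}(T,\mathcal A)$.

## 3 Distance Constants through the Label Trick

We begin with diagonal matrices in Sections 3.1 and 3.2. Section 3.3 passes to all abelian algebras, and Section 3.4 treats the noncommutative case.

### 3.1 Label Trick with Node-Dependent Probabilities

Let node $i$ enter the input set independently with probability $\alpha_i$, and put $\Lambda=\operatorname{diag}(\alpha_i)$. For vectors $a,b$, set $\tilde b=\Lambda^{-1}M_{in}b$ and $\tilde a=(I-\Lambda)^{-1}M_{out}a$. No node lies on both sides of a split, so

$$\mathbb E[\tilde a^*T\tilde b]=a^*(T-C)b,\qquad \mathbb E\|\tilde b\|^2=\|b\|^2+\sum_i\frac{1-\alpha_i}{\alpha_i}|b_i|^2.\tag{2}$$

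Choosing the probabilities to suit $a$ and $b$ gives the following (see Appendix A.1).

**Theorem 1.** *Let $T$ be an $n\times n$ matrix and $\beta=\beta_{\mathcal D_n}(T)$. Every diagonal $0\le\Lambda\le I$ satisfies*

$$\|(I-\Lambda)^{1/2}(T-C)\Lambda^{1/2}\|\le\beta.\tag{3}$$

*Moreover, for all $a,b\in\mathbb C^n$,*

$$|a^*(T-C)b|\le\beta\Big(\|a\|\|b\|+\sum_i|a_i||b_i|\Big).\tag{4}$$

**Remark 1.** The second term in (4) penalizes overlap between $a$ and $b$. Bounding it by Cauchy–Schwarz recovers the classical estimate $\|T-C\|\le2\beta$.

**Remark 2.** That estimate is asymptotically sharp: the all-ones matrix has $\|T-C\|=n-1$ and $\beta\le n/2$. A better distance constant therefore requires a diagonal approximant other than $C$.

### 3.2 Reducing the Overlap Penalty

We reach such an approximant through (1). A dual matrix $Z$ has zero diagonal, so it is the cross-covariance of Gaussian vectors $a,b$ with $a_i$ independent of $b_i$. Independence reduces the expected overlap, and (4) then gives $\kappa(\mathcal D_n)\le1+\pi/4$. Shrinking the smaller normalized coordinate at each node reduces the overlap further (see Appendix A.2).

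**Theorem 2.** *For every $n$,*

$$\kappa(\mathcal D_n)\le\frac97+\frac{27\pi}{224}<\frac53 .$$

### 3.3 General Abelian Algebras

Let $\kappa_\infty=\sup_n\kappa(\mathcal D_n)$. This number governs all abelian algebras, whatever their spectrum or multiplicity.

**Theorem 3.** *Every abelian von Neumann algebra satisfies $\kappa(\mathcal A)\le\kappa_\infty$, with equality if $\mathcal A$ is infinite-dimensional. Furthermore,*

$$\frac{29}{21}\le\kappa_\infty<\frac53 .$$

The proof is in Appendix A.3.

**Remark 3.** Two devices here come from work on Grothendieck's constant. Theorem 2 separates a function of Gaussians into its linear part and a small remainder, as in Rietz (1974). The lower bound in Theorem 3 subtracts a multiple of the identity from the projection onto linear functions, as in Davie (1984) and Reeds (1991).

### 3.4 Noncommutative Extensions

The gain in Theorem 2 comes from fluctuations of $|a_i|$ relative to $|b_i|$. When each node carries many channels, these fluctuations can disappear.

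Recall that $k\times k$ *matrix units* are operators with $E_{jl}^*=E_{lj}$ and $E_{jl}E_{j'l'}=\delta_{lj'}E_{jl'}$. Call $\mathcal A$ *large* if, for every $k$, there are $k\times k$ matrix units in $\mathcal A$ and mutually orthogonal projections $Q_1,\dots,Q_k\in\mathcal A'$ with $Q_iE_{11}\ne0$ for all $i$.

**Theorem 4.** *If $\mathcal A$ is injective, then $\kappa(\mathcal A)\le2$. If $\mathcal A$ is large, then $\kappa(\mathcal A)\ge2$.*

**Corollary 1.** *The distance constant is exactly $2$ for:*

1. *every injective factor $\mathcal A$ such that $\mathcal A$ and $\mathcal A'$ are infinite-dimensional, including the hyperfinite II₁ factor;*
2. *the algebra $\ell^\infty\bar\otimes B(\ell^2)$ of block-diagonal operators, whose commutant is abelian.*

Both statements are proved in Appendix A.4.

**Remark 4.** The lower bound uses $T=YX^*$, where $X$ and $Y$ are nearly isometric. Every input mask retains almost the same fraction $\alpha$ of the squared norm of every vector in their ranges. Each corner thus has norm at most about $\sqrt{\alpha(1-\alpha)}\le1/2$, while the distance is about $1$. Random subspaces of this kind are familiar from Hayden et al. (2006).

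**Remark 5.** The upper bound is a short averaging argument, immediate from the Pauli matrices when $\mathcal A'$ is a matrix algebra of size $2^r$. It may be known to specialists. The main content of Theorem 4 is the matching lower bound.

## 4 Further Consequences

### 4.1 Complete Distance Constants

Davidson & Levene (2006) study the *complete* distance constant $\kappa_c(\mathcal A)=\kappa(\mathcal A\bar\otimes B(\ell^2))$, and show that it can exceed the ordinary one. Theorem 4 evaluates it for a wide class.

**Corollary 2.** *If $\mathcal A$ is injective and $\mathcal A'$ is infinite-dimensional, then $\kappa_c(\mathcal A)=2$. This applies to $\mathbb CI$ on $\ell^2$ and to every infinite-dimensional abelian algebra.*

### 4.2 Finitely Many Blocks

With an even number $n$ of blocks, averaging over balanced splits gives the bound $2-2/n$. A larger saving is possible if each split carries a positive matrix weight acting on the channels (see Appendix A.5).

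**Theorem 5.** *There is an absolute constant $c>0$ such that, for $n\ge2$ and $t=c/\sqrt n$,*

$$\frac{2\sqrt{1-1/n}}{1+\sqrt{2/n}}\le\sup_d\kappa(\mathcal D_{n,d})\le\frac{2(1+t)}{1+2t}.$$

*Hence $\sup_d\kappa(\mathcal D_{n,d})=2-\Theta(n^{-1/2})$.*

## 5 Comparison with Earlier Bounds

Table 1 lists bounds on the smallest constant valid throughout each class.

*Table 1. The best earlier bounds known to us, and the bounds proved here.*

| Class | Earlier bounds | This paper |
|---|---|---|
| Injective | $[\sqrt{3/2},\,4]$ | **exactly 2** |
| Abelian commutant | $[\sqrt{3/2},\,2]$ | **exactly 2** |
| Abelian | $[1.224\ldots,\,2]$ | $[1.380\ldots,\,1.664\ldots]$ |

## 6 Conclusion

With node-dependent probabilities, the label trick bounds a self-excluded matrix by its corners and an overlap penalty. Asking when this penalty can be reduced gives two conclusions:

1. For abelian algebras it can be reduced, and the classical constant 2 is not optimal.
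2. For large injective algebras no choice of splits helps, and the distance constant is exactly 2.

The exact value of $\kappa_\infty$ remains open.

## A Proofs

### A.1 Proof of Theorem 1

Assume first that $0<\alpha_i<1$ for all $i$. Each split satisfies $|\tilde a^*T\tilde b|\le\beta\|\tilde a\|\|\tilde b\|$. By (2) and Cauchy–Schwarz,

$$|a^*(T-C)b|\le\beta\Big(\sum_i\frac{|a_i|^2}{1-\alpha_i}\Big)^{1/2}\Big(\sum_i\frac{|b_i|^2}{\alpha_i}\Big)^{1/2}.$$

This is (3), and the boundary cases follow by continuity.

For unit vectors $a,b$ with nonzero entries, choose $\alpha_i=|b_i|/(|a_i|+|b_i|)$. Both sums then equal $1+\sum_i|a_i||b_i|$. Continuity and homogeneity give (4). ∎

### A.2 Proof of Theorem 2

We may assume $n\ge2$ and $C=0$. Put $\delta=\operatorname{dist}(T,\mathcal D_n)$ and $\beta=\beta_{\mathcal D_n}(T)$. By (1), there is a matrix $Z$ with zero diagonal, $\|Z\|_1=1$ and $|\operatorname{tr}(TZ)|=\delta$.

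Factor $Z=BA^*$ with square matrices satisfying $\|A\|_F=\|B\|_F=1$. The $i$-th rows of $A$ and $B$ are orthogonal. Write them as $p_ix_i$ and $q_iy_i$, where $x_i,y_i$ are orthonormal row vectors and $p_i,q_i\ge0$. Then $\sum p_i^2=\sum q_i^2=1$.

Let $g$ be a standard complex Gaussian vector, and put $a=Ag$, $b=Bg$, $\xi_i=x_ig$ and $\eta_i=y_ig$. Thus $\mathbb E[ba^*]=Z$, and for each $i$ the variables $\xi_i,\eta_i$ are independent standard complex Gaussians. Define

$$\tau_i=\frac{|\xi_i|^2}{|\xi_i|^2+|\eta_i|^2},\qquad u_i=\tau_ia_i,\qquad v_i=(1-\tau_i)b_i.$$

For fixed $i$, the variable $\tau_i$ is uniform on $[0,1]$, the sum $|\xi_i|^2+|\eta_i|^2$ has mean 2, and the two phases are uniform. These four variables are independent. Therefore

$$\mathbb E[\tau_i|\xi_i|^2]=\frac23,\qquad \mathbb E[\tau_i^2|\xi_i|^2]=\frac12,$$

$$\mathbb E[\tau_i(1-\tau_i)|\xi_i||\eta_i|]=2\int_0^1(\tau(1-\tau))^{3/2}\,d\tau=\frac{3\pi}{64}.$$

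The symmetric identities hold for $1-\tau_i$ and $\eta_i$. In particular, $\mathbb E\|u\|^2=\mathbb E\|v\|^2=1/2$. Applying (4) and $\sum p_iq_i\le1$, we obtain

$$\mathbb E|u^*Tv|\le\beta\Big(\frac12+\frac{3\pi}{64}\Big).\tag{5}$$

Now put $u'=u-\frac23a$ and $v'=v-\frac23b$. The first moment identity gives $\mathbb E[u_i'\bar\xi_i]=0$. Phase invariance gives $\mathbb E[u'_i\bar\eta_i]=0$ and $\mathbb Eu_i'=0$.

Any linear form in $g$ is a combination of $\xi_i$, $\eta_i$ and a variable independent of this pair. Hence $u'_i$ is orthogonal to every linear form in $g$, and the same holds for $v'_i$. It follows that

$$\mathbb E[vu^*]=\frac49Z+Z',\qquad Z'=\mathbb E[v'u'^*],\qquad \mathbb E\|u'\|^2=\mathbb E\|v'\|^2=\frac12-\frac49=\frac1{18}.$$

Phase invariance shows that $Z'$ has zero diagonal. Also $\|Z'\|_1\le\mathbb E\|u'\|\|v'\|\le1/18$, so (1) gives $|\operatorname{tr}(TZ')|\le\delta/18$. Combining this with (5),

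$$\frac49\delta\le\beta\Big(\frac12+\frac{3\pi}{64}\Big)+\frac{\delta}{18}.$$

Rearranging gives $\delta\le(9/7+27\pi/224)\beta$. ∎

### A.3 Proof of Theorem 3

**Upper bound on a finite-dimensional space.** Here $H=\bigoplus_cH_c$, and $\mathcal A$ consists of the operators that are scalar on each $H_c$. Take an optimal $Z$ in (1). Each diagonal block $Z_{cc}$ has trace zero.

A matrix of trace zero is unitarily equivalent to one with zero diagonal (Fillmore, 1969). Choose such a basis in each $H_c$, and let $\mathcal D\supseteq\mathcal A$ be the resulting diagonal algebra. Then $Z$ annihilates $\mathcal D$, and $\mathcal D'\subseteq\mathcal A'$. Hence

$$\operatorname{dist}(T,\mathcal A)\le\operatorname{dist}(T,\mathcal D)\le\kappa_\infty\beta_{\mathcal D}(T)\le\kappa_\infty\beta_{\mathcal A}(T).$$

**Upper bound in general.** By spectral multiplicity theory, we may write $H=\bigoplus_{j\ge1}L^2(\Omega_j)$, where $\Omega_1\supseteq\Omega_2\supseteq\cdots$ and $\Omega_1$ is a standard probability space. The algebra $\mathcal A=L^\infty(\Omega_1)$ acts by multiplication.

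Choose increasing finite partitions $\pi_r$ that generate the measurable sets, such that $\Omega_1,\dots,\Omega_r$ are unions of cells of $\pi_r$. Ignore null cells. Let $H_r$ consist of the vectors in the first $r$ summands that are constant on each cell. The projections $R_r$ onto $H_r$ increase to $I$. The functions constant on cells restrict to an abelian algebra $\mathcal A_r$ on $H_r$.

An input mask for $\mathcal A_r$ specifies, for each cell $c$, a projection on the coordinates $\{j\le r:c\subseteq\Omega_j\}$. Apply this projection pointwise on $c$, and use zero on the other summands. This extends the mask to a projection in $\mathcal A'$ that commutes with $R_r$. Thus $\beta_{\mathcal A_r}(R_rTR_r)\le\beta_{\mathcal A}(T)$.

The finite-dimensional case now gives $A_r\in\mathcal A$, constant on cells, with

$$\|R_r(T-A_r)R_r\|\le\kappa_\infty\beta_{\mathcal A}(T).$$

Since $\|A_r\|=\|R_rA_rR_r\|$, the sequence is bounded and has a weak operator cluster point $A\in\mathcal A$. For every fixed $r$, the same bound holds with $A$ in place of $A_r$. Letting $r\to\infty$ gives $\|T-A\|\le\kappa_\infty\beta_{\mathcal A}(T)$.

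**Equality in infinite dimensions.** Choose $n$ nonzero, mutually orthogonal projections in $\mathcal A$, and a unit vector in the range of each. These vectors are the columns of an isometry $V$. Both $V^*\mathcal AV$ and $V^*\mathcal A'V$ lie in $\mathcal D_n$.

Let $T$ be an $n\times n$ matrix with zero diagonal. Compression gives $\operatorname{dist}(VTV^*,\mathcal A)\ge\operatorname{dist}(T,\mathcal D_n)$. For any split, put $\Lambda=V^*M_{in}V$. Polar decomposition and (3) give

$$\|M_{out}VTV^*M_{in}\|=\|(I-\Lambda)^{1/2}T\Lambda^{1/2}\|\le\beta_{\mathcal D_n}(T).$$

Therefore $\kappa(\mathcal A)\ge\kappa(\mathcal D_n)$ for every $n$.

**The lower bound $29/21$.** It suffices to exhibit one abelian algebra with this bound. Let $\Omega=U(2)$ with Haar probability measure, and let $\mathcal A=L^\infty(\Omega)$ act on $L^2(\Omega)$. Its splits are the measurable partitions of $\Omega$ into two sets.

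Write $\omega=(x,y)$ in terms of its columns. Let $\sigma(x,y)=(y,x)$ and $\Sigma f=f\circ\sigma$. Define isometries $X,Y:\mathbb C^2\to L^2(\Omega)$ by $(Xe)(\omega)=\sqrt2\,x^*e$ and $Y=\Sigma X$. Set

$$T=(XX^*-\lambda I)\Sigma,\qquad\lambda=\frac7{36},\qquad\theta=\frac7{12}.$$

We have $X^*TY=(1-\lambda)I_2$. For $D\in\mathcal A$, we also have $\operatorname{tr}(X^*DY)=2\int D(\omega)\,y^*x\,d\omega=0$. Hence $\operatorname{dist}(T,\mathcal A)\ge1-\lambda=29/36$.

It remains to prove $\beta_{\mathcal A}(T)\le\theta$. Let $v$ and $u$ be unit vectors supported on a set $S$ and on its complement, respectively. Put $w=\Sigma v$, $e=X^*(u+w)/2$ and $h=Xe$. Then

$$\operatorname{Re}(u^*XX^*w)\le\|e\|^2=\operatorname{Re}h^*(u+w)-\|e\|^2.$$

Consequently,

$$\operatorname{Re}(u^*Tv)-\theta\le\int\Phi\,d\omega-\|e\|^2,\tag{6}$$

where

$$\Phi=\operatorname{Re}\bar h(u+w)-\lambda\operatorname{Re}(\bar uw)-\frac\theta2(|u|^2+|w|^2).$$

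With $s=(u+w)/2$ and $z=(u-w)/2$, we have pointwise

$$\Phi=2\operatorname{Re}(\bar hs)-(\theta+\lambda)|s|^2-(\theta-\lambda)|z|^2\le\frac97|h|^2.$$

Where $u$ or $w$ vanishes, the stronger bound $\Phi\le|h|^2/(2\theta)=\frac67|h|^2$ holds. There are two cases for a pair $\{\omega,\sigma\omega\}$:

- If the points lie on the same side of $S$, then $u$ or $w$ vanishes at each of them.
- If they lie on opposite sides, then both $u$ and $w$ vanish at the point in $S$, so $\Phi=0$ there.

Finally, $|h(\omega)|^2=2\tau\|e\|^2$ and $|h(\sigma\omega)|^2=2(1-\tau)\|e\|^2$, with $\tau$ uniform on $[0,1]$. Averaging over pairs gives

$$\int\Phi\,d\omega\le\frac97\|e\|^2\int_0^1\max\{\tau,1-\tau,\tfrac23\}\,d\tau=\frac97\cdot\frac79\|e\|^2.$$

By (6), $\beta_{\mathcal A}(T)\le7/12$, and so $\kappa(\mathcal A)\ge29/21$. The upper bound on $\kappa_\infty$ is Theorem 2. ∎

### A.4 Proofs of Theorem 4 and Corollaries 1 and 2

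**Upper bound.** For each $k$, choose a random $k\times k$ diagonal sign matrix whose trace has second moment 1. For odd $k$, take trace 1. For even $k$, take trace 0 with probability $3/4$ and trace 2 otherwise. Conjugate by a Haar unitary and multiply by an independent random sign. Call the result $S_k$.

For $k\ge2$, unitary invariance gives $\mathbb E[S_k\otimes S_k]=xI+yF$, where $F$ exchanges the tensor factors. Taking traces against $I$ and $F$ yields

$$xk^2+yk=1,\qquad xk+yk^2=k.$$

Thus $x=0$ and $y=1/k$. Equivalently, $\mathbb E[S_kGS_k]=(\operatorname{tr}G/k)I$ for every $k\times k$ matrix $G$. This also holds for $k=1$, and $\mathbb ES_k=0$ in all cases.

Let $\mathcal N\subseteq\mathcal A'$ be a finite-dimensional unital $*$-subalgebra. It is a direct sum of full matrix algebras. Form $S\in\mathcal N$ by making the above choice independently in each summand. In $\mathbb E[STS]$, the blocks between different summands vanish, and each remaining block commutes with its summand. Hence $\mathbb E[STS]\in\mathcal N'$.

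Every realization of $S$ equals $M_{in}-M_{out}$ for a split, so

$$\|T-STS\|=2\max\{\|M_{out}TM_{in}\|,\|M_{in}TM_{out}\|\}\le2\beta_{\mathcal A}(T).$$

Let $\mathcal N$ run through an increasing sequence that generates $\mathcal A'$. A weak operator cluster point of the averages lies in $\mathcal A''=\mathcal A$ and is within $2\beta_{\mathcal A}(T)$ of $T$.

**Two random matrices.** Fix $0<\varepsilon<1/10$. We claim that there are integers $k,K,d$ and maps $X,Y:\mathbb C^d\to\mathbb C^k\otimes\mathbb C^K$ with the following properties:

1. For every $k\times k$ matrix $0\le\Lambda\le I$, not necessarily diagonal, both $X^*(\Lambda\otimes I)X$ and $Y^*(\Lambda\otimes I)Y$ are within $\varepsilon$ of $(\operatorname{tr}\Lambda/k)I$.
2. The block-diagonal part $\Delta$ of $XY^*$, with $k$ blocks of size $K$, satisfies $\|\Delta\|_1\le\varepsilon d$.

Put $N=kK$, and give $X,Y$ independent centered complex Gaussian entries of variance $1/N$. For fixed $\Lambda$ and a unit vector $\psi$, the variable $\psi^*X^*(\Lambda\otimes I)X\psi$ is a sum of $N$ independent standard exponentials with weights in $[0,1/N]$. Its mean is $\operatorname{tr}\Lambda/k$. By Bernstein's inequality, it deviates from the mean by more than $\varepsilon/4$ with probability at most $2e^{-c_0\varepsilon^2N}$, for an absolute $c_0>0$.

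Take a $1/4$-net of unit vectors, of size at most $81^d$. Also take an $(\varepsilon/8)$-net of the matrices $\Lambda$ in operator norm that contains $I$. Its size $m$ depends only on $k$ and $\varepsilon$. The deviation bound holds on both nets, for both $X$ and $Y$, except with probability at most

$$4m\cdot81^de^{-c_0\varepsilon^2N}.\tag{7}$$

On this event, the operator norm error is at most $\varepsilon/2$ for each $\Lambda$ in the net. In particular, $\|X\|^2,\|Y\|^2\le2$. For arbitrary $\Lambda$, the error is then at most $\varepsilon/2+3\varepsilon/8$, which gives property 1.

Choose an integer $\ell$ with $(\ln81)/\ell<c_0\varepsilon^2$. Let $k\ge4\ell/\varepsilon^2$ be a multiple of $\ell$, and put $d=N/\ell$. Then (7) tends to zero as $K\to\infty$.

Moreover, $\mathbb E\|\Delta\|_F^2=kK^2d/N^2=d/k$. By Markov's inequality, with probability at least $3/4$,

$$\|\Delta\|_1\le\sqrt N\,\|\Delta\|_F\le2\sqrt{Nd/k}=2d\sqrt{\ell/k}\le\varepsilon d.$$

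This proves the claim for large $K$.

**Lower bound.** Since $\mathcal A$ is large, it contains $K\times K$ matrix units $E_{jl}$, and $\mathcal A'$ contains mutually orthogonal projections $Q_1,\dots,Q_k$ with $Q_iE_{11}\ne0$. Choose a unit vector $\zeta_i$ in the range of $Q_iE_{11}$, and define $V(e_i\otimes e_j)=E_{j1}\zeta_i$. For $M\in\mathcal A'$,

$$(E_{j'1}\zeta_{i'})^*M(E_{j1}\zeta_i)=\delta_{jj'}\,\zeta_{i'}^*M\zeta_i.$$

Hence $V$ is an isometry, and every split has $V^*M_{in}V=\Lambda\otimes I$ for some $0\le\Lambda\le I$. Elements of $\mathcal A$ preserve the range of each $Q_i$, so $V^*\mathcal AV\subseteq\mathcal D_{k,K}$.

Set $T=VYX^*V^*$. With $\alpha=\operatorname{tr}\Lambda/k$, property 1 gives

$$\|M_{out}TM_{in}\|\le\|M_{out}VY\|\,\|M_{in}VX\|\le\sqrt{(1-\alpha+\varepsilon)(\alpha+\varepsilon)}\le\tfrac12+\varepsilon.$$

To bound the distance, it suffices to consider $B\in\mathcal A$ with $\|T-B\|\le\|T\|\le1+\varepsilon$. Then $B_0=V^*BV$ is block diagonal and has norm at most 3. Properties 1 and 2 give

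$$\begin{aligned}(1+\varepsilon)d\,\|T-B\|&\ge|\operatorname{tr}(Y^*(YX^*-B_0)X)|\\&\ge\operatorname{tr}(Y^*YX^*X)-|\operatorname{tr}(B_0\Delta)|\\&\ge\big((1-\varepsilon)^2-3\varepsilon\big)d.\end{aligned}$$

Therefore

$$\kappa(\mathcal A)\ge\frac{(1-\varepsilon)^2-3\varepsilon}{(1+\varepsilon)(1/2+\varepsilon)},$$

which tends to 2 as $\varepsilon\to0$.

**The corollaries.** An infinite-dimensional factor contains nonzero matrix units of every size. An infinite-dimensional commutant contains arbitrarily many nonzero, mutually orthogonal projections. For a factor $\mathcal A$, nonzero projections in $\mathcal A$ and $\mathcal A'$ have nonzero product. The factors in Corollary 1 are therefore large.

In Corollary 2, the algebra $\mathcal A\bar\otimes B(\ell^2)$ has commutant $\mathcal A'\otimes I$, so it is injective. It is large because we can take the matrix units in $I\otimes B(\ell^2)$ and the projections in $\mathcal A'\otimes I$. The case $\mathcal A=\ell^\infty$ completes Corollary 1. ∎

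### A.5 Proof of Theorem 5

**Lower bound.** Take pairwise anticommuting self-adjoint unitaries $\gamma_1,\dots,\gamma_n$ of size $d=2^n$. Let $T$ have blocks $T_{ij}=\gamma_i-\gamma_j$. Then $T=GJG^*$, where the $i$-th block row of $G$ is $[\gamma_i\ \ I]$ and $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$.

The matrix $T$ has zero diagonal blocks, rank at most $2d$, and $\|T\|_F^2=2dn(n-1)$. Taking $Z=T^*/\|T\|_1$ in (1) gives

$$\operatorname{dist}(T,\mathcal D_{n,d})\ge\frac{\|T\|_F^2}{\|T\|_1}\ge\frac{\|T\|_F}{\sqrt{2d}}=\sqrt{n(n-1)}.$$

A sum of $k$ distinct $\gamma_i$ has square $kI$. A mask $M$ that selects $k$ blocks therefore satisfies $\|MG\|^2=k+\sqrt k$. Every corner has norm at most

$$\sqrt{(k+\sqrt k)(n-k+\sqrt{n-k})}\le\frac{n+\sqrt{2n}}2.$$

Dividing the two estimates proves the lower bound.

**Upper bound.** We use the dual form of the noncommutative Khintchine inequality (Lust-Piquard & Pisier, 1991). It provides an absolute $c>0$ with the following property. If matrices $\Gamma_1,\dots,\Gamma_n$ satisfy $\sum\Gamma_i^*\Gamma_i\le I$ and $\sum\Gamma_i\Gamma_i^*\le I$, then some matrix-valued function $U$ of uniform signs $s\in\{\pm1\}^n$ has $\|U(s)\|\le1$ and $\mathbb E[s_iU]=c\,\Gamma_i$.

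Given $T$, take an optimal $Z=BA^*$ in (1), with $\|A\|_F=\|B\|_F=1$. The block rows satisfy $B_iA_i^*=0$. Hence there are self-adjoint unitaries $\gamma_i$ with $\gamma_iB_i^*=B_i^*$ and $\gamma_iA_i^*=-A_i^*$.

Apply the cited result to $\Gamma_i=\gamma_i/\sqrt n$. Replace $U$ by its self-adjoint part and then by its odd part in $s$; both steps preserve the stated properties. The weight $W=I+U$ is positive semidefinite, and

$$\mathbb EW=I,\qquad\mathbb E[s_iW]=t\gamma_i,\qquad\mathbb E[s_is_jW]=0\quad(i\ne j).$$

Put block $i$ in the input set when $s_i=1$, and let $Z_s=M_{in}BWA^*M_{out}$. The diagonal blocks of $Z_s$ vanish. For $i\ne j$,

$$\mathbb E(Z_s)_{ij}=\tfrac14B_i(I+t\gamma_i-t\gamma_j)A_j^*=\frac{1+2t}{4}Z_{ij}.$$

The same moment identities give

$$\mathbb E\|M_{in}BW^{1/2}\|_F^2=\mathbb E\|M_{out}AW^{1/2}\|_F^2=\frac{1+t}2.$$

Since $\operatorname{tr}(TZ_s)=\operatorname{tr}(M_{out}TM_{in}Z_s)$, Cauchy–Schwarz yields

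$$\frac{1+2t}{4}\operatorname{dist}(T,\mathcal D_{n,d})\le\beta_{\mathcal D_{n,d}}(T)\,\mathbb E\|Z_s\|_1\le\frac{1+t}{2}\,\beta_{\mathcal D_{n,d}}(T).$$

This is the stated upper bound. ∎
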